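# Estimating the Max-Dominance Norm with Random Divisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-dominance norm of a stream of tuples $(i,a_{i,j})$ is $\sum_i\max_j a_{i,j}$. Cormode and Muthukrishnan showed, using stable distributions, that it can be approximated in small space. We give a short and elementary proof of their theorem. The algorithm keeps a priority sample and reads its estimate from one order statistic. The analysis uses pairwise independent hashing, Chebyshev's inequality and a median.

For insertion-only streams with indices in $\{1,\dots,N\}$ and values in $\{0,\dots,M\}$, we obtain a $1+\epsilon$ approximation with probability $1-\delta$. It takes $O(\epsilon^{-2}\log\frac{NM}{\epsilon}\log\frac1\delta)$ bits, random bits included, and $O(\log\frac2\epsilon\log\frac1\delta)$ word operations per item. This implies the original theorem, in which an index is understood to take $O(\log n)$ bits for a stream of length $n$.

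## 1 Introduction

A data stream often interleaves many signals over a common domain, such as the traffic sent by each network address in each of many periods. One summary of these signals is the sum, over the domain, of the largest value seen at each point. Cormode and Muthukrishnan [6] named this the *max-dominance norm*. Their main theorem says that it can be approximated with polylogarithmic space and time per item.

Their proof uses stable distributions with index close to zero, a limit law for these distributions, a pseudorandom generator for bounded space, and a method for summing ranges of random variables. We show that none of these is needed. The theorem can be proved in essentially the same few lines as its special case, counting distinct elements.

### 1.1 Data Stream Model

The input is a sequence of $n$ tuples $(i,a_{i,j})$ in arbitrary order, fixed independently of the algorithm's random choices. The index $i$ lies in a known domain $\{1,\dots,N\}$, and the value is an integer between $0$ and $M$. The algorithm does not see $j$, so we write a tuple as $(i,a)$. Let $w_i$ be the largest value seen so far with index $i$, or $0$ if there is none. We wish to estimate
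$$D=\sum_{i=1}^N w_i .$$

Throughout, $0<\epsilon\le1$ and $0<\delta\le\frac12$. Space is measured in bits and includes all stored randomness. Time counts operations on words of $O(\log\frac{NM}{\epsilon})$ bits. Logarithms in asymptotic bounds are taken to be at least $1$.

The bounds in [6] do not mention $N$, and the analysis there allots $O(\log n)$ bits to the seed that serves all indices. We therefore read them with $N\le n^{O(1)}$. Some convention of this kind is needed, since already for $n=2$ the problem includes testing two indices for equality. Larger domains are treated at the end of Section 2.6.

### 1.2 Our Results

1. We give a self-contained proof of Theorem 2 of [6], with smaller space and time bounds than are stated there. All arithmetic is exact, and the only randomness is a few linear functions modulo a prime.
2. The proof rests on a different estimator for a standard sample. Give index $i$ a hash value $u_i\in(0,1]$ and form the quotients $w_i/(r+u_i)$ for $r=0,1,2,\dots$. We show that, for $k=\lceil16/\epsilon^2\rceil$, multiplying the $k$th largest quotient by $k$ approximates $D$ with probability at least $3/4$.

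After proving their theorem, the authors of [6] remark that their sketch can also undo an earlier tuple. That property is not part of the theorem, and our sketch does not have it.

### 1.3 Related Work

Several other routes to small-space algorithms are known, and our contribution is the proof rather than the bounds.

Pavan and Tirthapura [13] treat each tuple as an interval and estimate the size of the union. They obtain $O(\epsilon^{-2}\log(NM)\log\frac1\delta)$ bits with pairwise independent hashing. Their proof combines an analysis of sampling at changing rates with a recursive procedure that finds the sampled points of an interval. Meel, Vinodchandran and Chakraborty [11] estimate unions without hashing, using a sample whose size grows with $\log n$.

Minima of exponential variables [4,5], or equivalently max-stable sketches [14], have a very short analysis when fully independent real random variables are available for free. To remove that assumption, Stoev and Taqqu [14] appeal to Nisan's generator. Their space bound contains the product $\log M\log(N/\delta)$, where the bound of [6] has a sum.

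The sample that we store is the priority sample of Ohlsson [12] and of Duffield, Lund and Thorup [8]. Its usual estimator is $\sum\max\{w_i,\tau\}$, taken over the sample, where $\tau$ is a random threshold. Daliri et al. [7] give a short variance bound for it under full independence. Thorup [15] proves that pairwise independence suffices, even for subset sums, by reducing an error to an unbounded family of fixed-threshold events. Our estimator applies only to the total, and needs two such events.

Those two events come from the analysis of the $k$th smallest hash value by Bar-Yossef et al. [2]. For values in $\{0,1\}$ and $D\ge k$, our estimator is theirs. The quotients come from divisor methods of apportionment [1]. In that setting, Cembrano et al. [3] use the divisors $r+u_i$, with uniform random $u_i$, to obtain a rounding that is both monotone and unbiased. We have not found the $k$th largest quotient used as an estimator for priority samples or dominance norms.

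## 2 Max-Dominance Norm via Random Divisors

### 2.1 Random Offsets

Fix a prime $p$ with $N\le p\le2N$, which exists by Bertrand's postulate. Draw $\alpha$ and $\beta$ independently and uniformly from $\{0,\dots,p-1\}$, and put
$$u_i=\frac{1+((\alpha i+\beta)\bmod p)}{p}.$$
This is the standard pairwise independent family. For distinct indices $i,i'$, the map $(\alpha,\beta)\mapsto(\alpha i+\beta,\ \alpha i'+\beta)$ is a bijection of $\mathbb Z_p^2$. Hence the $u_i$ are pairwise independent and uniform on $\{\frac1p,\frac2p,\dots,1\}$. In particular,
$$f-\tfrac1p\ \le\ \Pr[u_i\le f]\ \le\ f\qquad\text{for }0\le f<1. \tag{1}$$

### 2.2 Our Result

**Theorem 1.** *In the model of Section 1.1, there is a one-pass algorithm whose output $\hat D$ satisfies*
$$D/(1+\epsilon)\le\hat D\le(1+\epsilon)D$$
*with probability at least $1-\delta$. It uses $O(\epsilon^{-2}\log\frac{NM}{\epsilon}\log\frac1\delta)$ bits and $O(\log\frac2\epsilon\log\frac1\delta)$ worst-case time per item. The output is computed in time $O(\epsilon^{-2}\log\frac2\epsilon\log\frac1\delta)$.*

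**Corollary 1** (Theorem 2 of [6]). *For $N\le n^{O(1)}$, the max-dominance norm can be approximated within a factor $1+\epsilon$, with probability $1-\delta$, in space*
$$O\!\left(\tfrac1{\epsilon^2}\left(\log M+\epsilon^{-1}\log n\log\log n\right)\log\tfrac1\delta\right)$$
*and time $O(\epsilon^{-4}\log a_{i,j}\log n\log\frac1\delta)$ per item.*

The corollary follows because $\log\frac{NM}{\epsilon}=O(\log M+\log n+\epsilon^{-1})$ and $\log\frac2\epsilon=O(\epsilon^{-1})$.

### 2.3 Idealized Algorithm

Suppose for now that all the $w_i$ are known and that $D>0$. Set $k=\lceil16/\epsilon^2\rceil$. The *quotients* of an index $i$ with $w_i>0$ are the terms of the decreasing sequence
$$\frac{w_i}{u_i},\quad\frac{w_i}{1+u_i},\quad\frac{w_i}{2+u_i},\quad\dots$$
Let $T$ be the $k$th largest of all quotients of all indices, counted with multiplicity. The estimate is $kT$.

The idea is that index $i$ has about $w_i/t$ quotients above any threshold $t$, so $k$ should be about $D/T$. With first quotients alone, the expected count would be about $\min\{1,w_i/t\}$, and heavy indices would need separate treatment. The later quotients remove this cap.

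**Lemma 1.** *Fix $t>0$, let $C(t)$ be the number of quotients that are at least $t$, and put $\mu=D/t$. Then*
$$\mu-1\le \mathrm E\,C(t)\le\mu\qquad\text{and}\qquad \mathrm{Var}\,C(t)\le\mu .$$

*Proof.* Write $w_i/t=b_i+f_i$, where $b_i$ is an integer and $0\le f_i<1$. The quotient $w_i/(r+u_i)$ is at least $t$ exactly when $r+u_i\le b_i+f_i$. Since $0<u_i\le1$, this holds for all $r<b_i$ and fails for all $r>b_i$. For $r=b_i$ it holds exactly when $u_i\le f_i$. Writing $X_i$ for the indicator of this last event, we get
$$C(t)=\sum_{i=1}^N(b_i+X_i).$$
Summing (1) over the $N\le p$ indices gives the bounds on the mean. The $X_i$ are pairwise independent, so $\mathrm{Var}\,C(t)=\sum_i\mathrm{Var}\,X_i\le\sum_if_i\le\mu$. $\square$

**Lemma 2.** *With probability at least $3/4$, we have $D/(1+\epsilon)\le kT\le(1+\epsilon)D$.*

*Proof.* We apply Lemma 1 and Chebyshev's inequality at two thresholds $t=D/\mu$.

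First take $\mu=k/(1+\epsilon)$. If $kT>(1+\epsilon)D$, then $T>t$, so $C(t)\ge k\ge \mathrm E\,C(t)+\epsilon\mu$. This has probability at most
$$\frac{\mu}{(\epsilon\mu)^2}=\frac{1+\epsilon}{\epsilon^2k}\le\frac18 .$$

Next take $\mu=(1+\epsilon)k$. If $kT<D/(1+\epsilon)$, then $T<t$, so $C(t)\le k-1\le \mathrm E\,C(t)-\epsilon k$. This has probability at most
$$\frac{\mu}{(\epsilon k)^2}=\frac{1+\epsilon}{\epsilon^2k}\le\frac18 .\qquad\square$$

### 2.4 Our Algorithm

It remains to find $T$ from the stream. The *priority* of a pair $(i,a)$ is $a/u_i$, so the priority of $(i,w_i)$ is the first and largest quotient of $i$. We rank pairs by priority, breaking ties in favor of the smaller index.

**Definition 1.** The *sketch* $S$ is a set of at most $k$ pairs with distinct indices. Initially it is empty.

- **Invariant.** $S$ consists of the $k$ highest-ranked pairs $(i,w_i)$ with $w_i>0$, or all of them if there are fewer than $k$.
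- **Update Procedure.** Ignore tuples of value $0$. On receiving any other tuple $(i,a)$, if $S$ holds a pair $(i,b)$, replace $b$ by $\max\{a,b\}$. Otherwise insert $(i,a)$, and delete the lowest-ranked pair if $S$ now has $k+1$ pairs.
- **Output.** If $S$ is empty, return $0$. Otherwise return $k$ times the $k$th largest quotient of the indices in $S$.

**Lemma 3.** *The update procedure preserves the invariant. The output is $0$ if $D=0$, and $kT$ otherwise.*

*Proof.* Consider a tuple $(i,a)$ with $a>0$, and let $w_i$ be the maximum before it arrives.

If $a\le w_i$, then $S$ should not change, and it does not. Either $S$ holds $(i,w_i)$, or it holds $k$ pairs that outrank $(i,w_i)$, in which case $(i,a)$ is deleted at once. If $a>w_i$, then the pair of $i$ appears or gains priority while all others stay fixed. So no other index can enter the top $k$, and the update selects the new top $k$ from $S$ and $(i,a)$.

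The claim about the output is immediate if $S$ contains every index with $w_i>0$. Otherwise $S$ has $k$ pairs. Their priorities are $k$ quotients, each at least as large as every quotient of every missing index. Omitting the missing indices therefore leaves the $k$th largest quotient unchanged. $\square$

The full algorithm keeps $m$ sketches with independent choices of $(\alpha,\beta)$ and reports the median of their outputs. Here $m$ is the least odd integer that is at least $8\ln\frac1\delta$. By Lemmas 2 and 3, each output falls outside $[D/(1+\epsilon),(1+\epsilon)D]$ with probability at most $1/4$. The median falls outside only if more than half of the outputs do.

Hoeffding's inequality [9] states that a sum of $m$ independent indicators exceeds its mean by $\lambda m$ or more with probability at most $e^{-2\lambda^2m}$. Taking $\lambda=1/4$ bounds the failure probability by $e^{-m/8}\le\delta$.

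### 2.5 Space Requirement

Each sketch stores $\alpha$, $\beta$ and at most $k$ pairs. Every priority or quotient that we use has the form $ap/(rp+pu_i)$ with $r\le k$. This is a ratio of integers of $O(\log(NMk))$ bits, so comparisons are made exactly by cross-multiplication. The trees and heap below add $O(1)$ words per pair. The total is
$$O(mk\log(NMk))=O\!\left(\epsilon^{-2}\log\tfrac{NM}{\epsilon}\log\tfrac1\delta\right)\text{ bits.}$$

### 2.6 Per Item Processing Time

Keep each sketch in two balanced search trees, one ordered by index and one by rank. An update then takes $O(\log k)$ time per sketch, and $O(m\log k)$ in all.

To compute the output of a sketch, place its priorities in a heap. Then, $k$ times, remove the largest entry and insert the next quotient of the same index. The last entry removed is $T$. Doing this for every sketch and selecting the median takes $O(mk\log k)$ time. This completes the proof of Theorem 1. $\square$

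**Larger domains.** If an upper bound $n$ on the stream length is known, prime fingerprints [10] replace $\log N$ in the space bound by $\log n+\log\log N$. For each sketch, independently draw $q$ uniformly from the first $\lceil10n^2\log_2N\rceil$ primes, and replace each arriving index $i$ by $1+(i\bmod q)$. The new domain has size $q\le(n\log N)^{O(1)}$.

The difference of two distinct indices has at most $\log_2N$ prime factors, and the stream contains fewer than $n^2/2$ pairs of distinct indices. So some pair is merged with probability at most $1/20$. Each sketch now fails with probability at most $3/10$, and a larger constant in $m$ restores the bound $\delta$. Thus Corollary 1 holds even for $N\le2^{n^{O(1)}}$, counting the reduction of an index modulo $q$ as one operation.

## 3 Conclusion

On insertion-only streams, the max-dominance norm can be estimated from a priority sample by a single order statistic. The number of quotients above a threshold $t$ is a constant plus a sum of pairwise independent indicators, and its mean is within one of $D/t$ however skewed the values are. This is why the usual argument for distinct elements carries over to arbitrary weights.
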